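# Faithfulness of the monotone rewriting of recursive sums: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive aggregates in answer set programs can be compiled into monotone aggregates and disjunctive rules. Alviano, Faber, and Gebser (2015) gave such a compilation for sums compared by $>$ or $\neq$. They proved that it preserves stable models whenever the atoms selected for saturation include those in the strongly connected component of the aggregate. This paper gives a short, self-contained proof of their theorem, based on one identity between sums and one reachability argument. The proof treats both comparison operators together and decomposes no program into components. It also covers programs with infinitely many finite rules, and it shows that selecting too few atoms can lose stable models but cannot add any.

**Keywords:** answer set programming; recursive aggregates; saturation; faithful translation.

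## 1 Introduction

Answer set programming (ASP) describes the solutions of a problem as the stable models of a logic program (Gelfond and Lifschitz 1991). Aggregates let a rule test many atoms at once, for instance by comparing their total weight with a bound. These atoms may in turn depend on the rule. The semantics of Faber et al. (2011) and Ferraris (2011) give a meaning to such recursion.

Solvers prefer monotone sums, which have non-negative weights and a lower bound. A negative weight can be removed by negating its literal and adjusting the bound (Simons et al. 2002), but this may change the stable models (Ferraris and Lifschitz 2005). For example, the program

$$p \leftarrow \mathrm{SUM}[1:p,\,-1:q] > -1 \qquad q \leftarrow p \qquad p \leftarrow q$$

has the stable model $\{p,q\}$, which is lost when the aggregate is replaced by $\mathrm{SUM}[1:p,\,1:{\sim}q] > 0$.

The example is taken from Alviano, Faber, and Gebser (2015), henceforth AFG, who solved the problem by means of saturation (Eiter and Gottlob 1995). Their rewriting $\mathit{rew}(\Pi,A,V)$ removes a sum $A$, compared by $>$ or $\neq$, from a program $\Pi$. It expresses the falsity of atoms in a chosen set $V$ by fresh atoms, and uses negation for the others. Their main result, Theorem 1, says that the rewriting preserves stable models if $V$ contains every atom in the strongly connected component of $A$. The original proof confines counter-models to single components, determines least extensions of such counter-models for each comparison operator, and relates the components of the two programs.

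This paper proves the same theorem with less machinery. An identity between two sums compares $A$ with its monotone replacement, and it already shows that the rewriting adds no stable models. To show that none are lost, take a stable model satisfying $A$, and a subset satisfying the reduct of the rules without $A$. A reachability argument shows that every such subset sets off saturation. Section 2 fixes the notation, and Section 3 recalls the rewriting and states the results. Section 4 compares the argument with earlier work. The proofs are in Appendix A and use no external result.

## 2 Background

The definitions follow AFG. Fix a set of atoms that contains $\bot$. A *propositional literal* is an atom or a *negative literal* ${\sim}l$, where $l$ is a propositional literal. The literal ${\sim}\bot$ is written $\top$. An *aggregate* is an expression

$$\mathrm{SUM}[w_1:l_1,\ldots,w_n:l_n] \odot b \tag{1}$$

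with integers $w_i$ and $b$, propositional literals $l_i$, and $\odot\in\{>,\neq\}$. The brackets denote a multiset. AFG define their rewriting and their dependency graph for this form, to which they reduce other aggregates beforehand. The *weight* of a literal $l\neq\bot$ in (1) is the sum of all $w_i$ with $l_i=l$.

A *rule* $r$ is an expression

$$p_1\vee\cdots\vee p_m \leftarrow l_1\wedge\cdots\wedge l_n \tag{2}$$

where each $p_i$ is an atom and each $l_j$ is a propositional literal or an aggregate. Its head is $H(r):=\{p_1,\ldots,p_m\}\setminus\{\bot\}$, and its body is $B(r):=\{l_1,\ldots,l_n\}$. A *program* $\Pi$ is a set of rules, and $\mathit{At}(\Pi)$ collects its atoms other than $\bot$. AFG require programs to be finite, which is not needed here.

An *interpretation* $I$ is a set of atoms without $\bot$. It satisfies an atom $p$ if $p\in I$, and ${\sim}l$ if $I\not\models l$. It satisfies (1) if $\sum_{i:\,I\models l_i}w_i\odot b$. It satisfies a rule $r$ if it meets $H(r)$ or falsifies a member of $B(r)$, and a program if it satisfies all its rules.

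The *reduct* $F(I,\cdot)$ of a literal, aggregate, or rule replaces each maximal negative literal by $\top$ if $I$ satisfies it, and by $\bot$ otherwise. For a program,

$$F(I,\Pi):=\{F(I,r)\mid r\in\Pi,\ I\models B(r)\}.$$

For every expression $\pi$, one has $I\models F(I,\pi)$ exactly when $I\models\pi$. The set $\mathit{SM}(\Pi)$ of *stable models* consists of those $I$ that are subset-minimal models of $F(I,\Pi)$. By minimality, stable models are subsets of $\mathit{At}(\Pi)$. The notation $\Pi\equiv_W\Pi'$ means that $\mathit{SM}(\Pi)$ and $\mathit{SM}(\Pi')$ have the same cardinality and give the same family of sets when their members are intersected with $W$.

The *dependency graph* of $\Pi$ has the atoms other than $\bot$ and the aggregates as vertices. Its arcs lead

- from each atom in $H(r)$ to each vertex in $B(r)$, for $r\in\Pi$;
- from an aggregate with operator $>$ to each atom of positive weight in it;
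- from an aggregate with operator $\neq$ to each atom of non-zero weight in it.

Let $R(\alpha)$ be the set of vertices reachable from $\alpha$, including $\alpha$. The atoms in the strongly connected component of an aggregate $A$ form the set

$$\mathit{rec}(\Pi,A):=\{p \text{ an atom}\mid p\in R(A),\ A\in R(p)\}.$$

AFG omit the vertices that do not occur in $\Pi$. These lie on no cycle, so $\mathit{rec}(\Pi,A)$ is the same in both versions.

**Example 1.** Let $A:=\mathrm{SUM}[1:p,-1:q]>-1$, and consider

$$\Pi_1:=\{p\leftarrow A,\ q\leftarrow p\},\qquad \Pi_2:=\Pi_1\cup\{p\leftarrow q\}.$$

The set $\{p,q\}$ is a stable model of $\Pi_2$, the program from Section 1. It is not stable for $\Pi_1$, because $\{q\}$ satisfies the reduct. Here $\mathit{rec}(\Pi_1,A)=\{p\}$ and $\mathit{rec}(\Pi_2,A)=\{p,q\}$. ■

## 3 Compilation

From now on, fix a program $\Pi$, an aggregate $A$ of the form (1), and a set $V$ of atoms.

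### 3.1 The rewriting

If $\odot$ is $>$, the only *part* of $A$ is $A$ itself. If $\odot$ is $\neq$, the parts of $A$ are

$$\mathrm{SUM}[w_1:l_1,\ldots,w_n:l_n]>b \quad\text{and}\quad \mathrm{SUM}[-w_1:l_1,\ldots,-w_n:l_n]>-b.$$

In both cases, an interpretation satisfies $F(I,A)$ exactly when it satisfies $F(I,D)$ for some part $D$. Moreover, $A$ has an arc to every atom of positive weight in a part.

Let $D$ be a part with bound $c$, and let $w_l$ be the weight in $D$ of a literal $l\neq\bot$. Put $\bar l:=l^F$, a fresh atom, if $l$ is an atom in $V$, and $\bar l:={\sim}l$ otherwise. Using multiset union, define

$$D' := \mathrm{SUM}\big([\,w_l:l\mid w_l>0\,]\cup[\,-w_l:\bar l\mid w_l<0\,]\big) > c-\sum_{w_l<0}w_l. \tag{3}$$

Let $P$ be the set of atoms in $V$ that have negative weight in some part, and let $\mathit{aux}$ be another fresh atom. The program $\mathit{pos}(A,V)$ contains the following rules, for all parts $D$ and all $p\in P$:

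$$\mathit{aux}\leftarrow D' \tag{4}$$

$$p^F\leftarrow{\sim}p \tag{5}$$

$$p^F\leftarrow\mathit{aux} \tag{6}$$

$$p\vee p^F\leftarrow{\sim}{\sim}\mathit{aux} \tag{7}$$

AFG's rewriting $\mathit{rew}(\Pi,A,V)$ substitutes $\mathit{aux}$ for $A$ throughout $\Pi$ and then adds $\mathit{pos}(A,V)$.

**Example 2.** For $A$ as in Example 1, the program $\mathit{pos}(A,\{p,q\})$ consists of $\mathit{aux}\leftarrow\mathrm{SUM}[1:p,1:q^F]>0$ and rules (5)–(7) for $q$. The program $\mathit{pos}(A,\{p\})$ has the single rule $\mathit{aux}\leftarrow\mathrm{SUM}[1:p,1:{\sim}q]>0$. ■

### 3.2 Properties

Let $N:=\{\mathit{aux}\}\cup\{p^F\mid p\in P\}$ be the set of fresh atoms, which occur neither in $\Pi$ nor in $A$. The letters $I,J,K$ now denote interpretations disjoint from $N$, while $I'$ and $X$ denote arbitrary ones. Define

$$J^\circ:=J\cup\{p^F\mid p\in P\setminus J\},\qquad
I^*:=\begin{cases} I\cup N&\text{if } I\models A,\\ I^\circ&\text{otherwise.}\end{cases}$$

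Say that $X$ *fires at* $I$ if $X\models F(I,D')$ for some part $D$. All weights in (3) are positive, so if $X$ fires at $I$, then so does every larger interpretation.

The first lemma contains the arithmetic of the rewriting and holds for every $V$.

**Lemma 1.** *Let $J\subseteq I$. If $J^\circ$ fires at $I$, then $J\models F(I,A)$. The converse holds if $I\setminus J\subseteq V$.*

The second lemma supplies what is needed when the converse is unavailable. Let $\Pi^-$ be the set of rules of $\Pi$ whose bodies do not contain $A$. The rewriting leaves these rules unchanged.

**Lemma 2.** *Assume $\mathit{rec}(\Pi,A)\subseteq V$. Let $I\in\mathit{SM}(\Pi)$ satisfy $A$, and let $J\subseteq I$ satisfy $F(I,\Pi^-)$. Then $J^\circ$ fires at $I$.*

The idea is to add to $J$ the atoms of $I$ that $A$ cannot reach, obtaining $K:=J\cup(I\setminus R(A))$. Stability of $I$ forces both $K\models F(I,A)$ and $I\setminus K\subseteq\mathit{rec}(\Pi,A)$. Thus $K^\circ$ fires by Lemma 1, and the added atoms contribute nothing to its firing.

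**Example 3.** Continuing Example 2, take $V=\{p\}$, $I=\{p,q\}$, and $J=\emptyset$. Then $J\models F(I,A)$, but $J^\circ=\emptyset$ does not fire at $I$. In the rewritings of both $\Pi_1$ and $\Pi_2$, the empty set therefore shows that $I^*$ is unstable. For $\Pi_2$ a stable model is lost, so the assumption on $V$ cannot be dropped. For $\Pi_1$ the assumption holds, and $K=\{q\}$ shows that $I$ was already unstable. ■

The two lemmas give AFG's theorem, for finite and infinite programs alike.

**Theorem 1.** *Let $\Pi$ be a program, $A$ an aggregate of the form (1), and $V\supseteq\mathit{rec}(\Pi,A)$ a set of atoms. Then $I\mapsto I^*$ is a bijection from $\mathit{SM}(\Pi)$ onto $\mathit{SM}(\mathit{rew}(\Pi,A,V))$. In particular, $\Pi\equiv_{\mathit{At}(\Pi)}\mathit{rew}(\Pi,A,V)$.*

The proof uses the assumption on $V$ only once, when it calls Lemma 2. One direction therefore holds without that assumption.

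**Corollary 1.** *For every set $V$ of atoms, each stable model of $\mathit{rew}(\Pi,A,V)$ equals $I^*$ for some $I\in\mathit{SM}(\Pi)$.*

## 4 Related work

The rewriting, the dependency graph, and Theorem 1 for finite programs are due to AFG. So is the correspondence between stable models. The set $I^*$ is their $\mathit{ext}(I,I)$, and $J^\circ$ and $J\cup N$ are two of the three cases of their $\mathit{ext}(J,I)$. The use of disjunction and saturation to test all subsets of a model goes back to Eiter and Gottlob (1995).

AFG's proof has three stages, and each is shortened or avoided here.

- Their Proposition 2 selects a lowest component in which a counter-model differs from the model, and confines the difference to that component. Lemma 2 needs no such selection or ordering of components.
- Their Lemma 1 determines least extensions to models of reducts of $\mathit{pos}(A,V)$. It has two assertions, each proved for each operator, through eight numbered inequalities and further estimates. Here the single identity (8) replaces these calculations, and least extensions are not determined.
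- Their final argument transfers paths from the dependency graph of the rewritten program to that of $\Pi$. Here the graph of the rewritten program is never used.

The basic step in Lemma 2 is well known: a model of a reduct remains one when the atoms outside a set closed under arcs are restored. This idea underlies splitting (Lifschitz and Turner 1994; Ferraris et al. 2009) as well as AFG's Proposition 2. Harrison and Lifschitz (2016, Lemmas 4 and 5) use it with sets of reachable vertices, as is done below. The saving here comes from applying it to a set that is only known to satisfy the rules without $A$. Any violated rule must then contain $A$, which gives both a path to $A$ and the truth of its reduct.

Infinite programs show that the two proofs differ in substance. Consider the rules $p_i\leftarrow p_{i+1}$ for $i\in\mathbb Z$, an example of Harrison and Lifschitz (2016). The set of all $p_i$ is an unstable model. Yet all components are singletons, and removing a single atom violates a rule. AFG's Proposition 2 thus depends on finiteness, whereas Lemma 2 does not.

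Later work includes a condensed presentation of the rewriting (Alviano et al. 2016), a study of the evaluation of non-convex recursive aggregates (Alviano 2016), and a survey of aggregate semantics (Alviano et al. 2023). The comparison above is with the 2015 proof, the only proof of the theorem known to me. I have not examined these later papers in full.

## 5 Conclusion

AFG's rewriting of a sum compared by $>$ or $\neq$ is faithful when $V$ includes $\mathit{rec}(\Pi,A)$, and two facts explain why. First, the monotone replacement can only underestimate each part of the aggregate, and the error comes from atoms outside $V$ that are dropped from the model. Second, for a stable model, reachability reduces the test to a subset on which this error vanishes. The first fact alone excludes additional stable models for every $V$. Neither fact requires the number of rules to be finite.

## References

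Alviano, M. 2016. Evaluating answer set programming with non-convex recursive aggregates. *Fundamenta Informaticae* 149.

Alviano, M., Faber, W., and Gebser, M. 2015. Rewriting recursive aggregates in answer set programming: back to monotonicity. *Theory and Practice of Logic Programming* 15, 4–5, 559–573. Version with proofs: arXiv:1507.03923.

Alviano, M., Faber, W., and Gebser, M. 2016. From non-convex aggregates to monotone aggregates in ASP. In *Proc. IJCAI 2016*, 4100–4104.

Alviano, M., Faber, W., and Gebser, M. 2023. Aggregate semantics for propositional answer set programs. *Theory and Practice of Logic Programming* 23. arXiv:2109.08662.

Eiter, T. and Gottlob, G. 1995. On the computational cost of disjunctive logic programming: propositional case. *Annals of Mathematics and Artificial Intelligence* 15, 289–323.

Faber, W., Pfeifer, G., and Leone, N. 2011. Semantics and complexity of recursive aggregates in answer set programming. *Artificial Intelligence* 175, 1, 278–298.

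Ferraris, P. 2011. Logic programs with propositional connectives and aggregates. *ACM Transactions on Computational Logic* 12, 4, article 25.

Ferraris, P., Lee, J., Lifschitz, V., and Palla, R. 2009. Symmetric splitting in the general theory of stable models. In *Proc. IJCAI 2009*, 797–803.

Ferraris, P. and Lifschitz, V. 2005. Weight constraints as nested expressions. *Theory and Practice of Logic Programming* 5, 1–2, 45–74.

Gelfond, M. and Lifschitz, V. 1991. Classical negation in logic programs and disjunctive databases. *New Generation Computing* 9, 365–385.

Harrison, A. and Lifschitz, V. 2016. Stable models for infinitary formulas with extensional atoms. *Theory and Practice of Logic Programming* 16, 5–6. arXiv:1608.01603.

Lifschitz, V. and Turner, H. 1994. Splitting a logic program. In *Proc. ICLP 1994*, 23–37.

Simons, P., Niemelä, I., and Soininen, T. 2002. Extending and implementing the stable model semantics. *Artificial Intelligence* 138, 1–2, 181–234.

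## Appendix A Proofs

**Lemma 1.** *Let $J\subseteq I$. If $J^\circ$ fires at $I$, then $J\models F(I,A)$. The converse holds if $I\setminus J\subseteq V$.*

*Proof.* Fix a part $D$ with bound $c$ and weights $w_l$. Let $s$ be the value under $J$ of the sum in $F(I,D)$, and let $s'$ be the value under $J^\circ$ of the sum in $F(I,D')$. Then

$$s'+\sum_{w_l<0}w_l \;=\; s+\sum_{p\in(I\setminus J)\setminus V,\ w_p<0}w_p. \tag{8}$$

Indeed, a literal of positive weight contributes equally to both sides. A literal $l$ of negative weight contributes $w_l$ to the left side if $J^\circ\not\models F(I,\bar l)$, and $0$ otherwise. If $l$ is a negative literal or an atom in $V$, this condition is equivalent to $J\models F(I,l)$, so $l$ contributes the same to $s$. If $l$ is an atom outside $V$, the condition says $l\in I$. On the right, $w_l$ is then counted in $s$ if $l\in J$, and in the last sum if $l\in I\setminus J$.

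Now $J^\circ\models F(I,D')$ means that the left side of (8) exceeds $c$, and $J\models F(I,D)$ means $s>c$. The last sum in (8) is at most $0$, and it is empty if $I\setminus J\subseteq V$. Both assertions follow. □

**Lemma 2.** *Assume $\mathit{rec}(\Pi,A)\subseteq V$. Let $I\in\mathit{SM}(\Pi)$ satisfy $A$, and let $J\subseteq I$ satisfy $F(I,\Pi^-)$. Then $J^\circ$ fires at $I$.*

*Proof.* For a vertex $\alpha$, put $K_\alpha:=J\cup(I\setminus R(\alpha))$. This set lies between $J$ and $I$ and agrees with $J$ on $R(\alpha)$. The main claim is:

$$\text{if } K_\alpha\neq I,\ \text{ then } A\in R(\alpha) \text{ and } K_\alpha\models F(I,A). \tag{9}$$

Suppose $K_\alpha\neq I$. Since $I$ is stable, $K_\alpha$ violates $F(I,r)$ for some $r\in\Pi$ with $I\models B(r)$. Since $I\models r$, the head $H(r)$ meets $I\setminus K_\alpha\subseteq R(\alpha)$. Hence all atoms and aggregates in $B(r)$ belong to $R(\alpha)$.

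The body of $F(I,r)$ is true in $K_\alpha$, and it stays true in $J$. Negative literals have become constants, and atoms in $B(r)$ keep their truth values. An aggregate in $B(r)$ has no arc into $K_\alpha\setminus J$. Removing these atoms therefore does not decrease its sum if its operator is $>$, and does not change its sum if its operator is $\neq$.

As $J\subseteq K_\alpha$ also misses $H(r)$, it violates $F(I,r)$. Thus $r\notin\Pi^-$, that is, $A\in B(r)$. This proves (9).

Apply (9) first to $\alpha=p$ for $p\in I\setminus J$. Since $p\notin K_p$, every such $p$ reaches $A$. For $K:=K_A$, it follows that

$$I\setminus K=(I\setminus J)\cap R(A)\subseteq\mathit{rec}(\Pi,A)\subseteq V.$$

Moreover, $K\models F(I,A)$, by (9) if $K\neq I$ and by $I\models A$ if $K=I$. Lemma 1 now gives $K^\circ\models F(I,D')$ for some part $D$.

Finally, $K^\circ\setminus J^\circ=K\setminus J$ is disjoint from $R(A)$. None of its atoms has positive weight in $D$, so none occurs in $F(I,D')$. All weights in $D'$ are positive, and hence $J^\circ\models F(I,D')$. □

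**Theorem 1.** *Let $\Pi$ be a program, $A$ an aggregate of the form (1), and $V\supseteq\mathit{rec}(\Pi,A)$ a set of atoms. Then $I\mapsto I^*$ is a bijection from $\mathit{SM}(\Pi)$ onto $\mathit{SM}(\mathit{rew}(\Pi,A,V))$. In particular, $\Pi\equiv_{\mathit{At}(\Pi)}\mathit{rew}(\Pi,A,V)$.*

*Proof.* Write $\Pi':=\mathit{rew}(\Pi,A,V)$. Let $I'$ be any interpretation and $I:=I'\setminus N$. No fresh atom is negated in (3), so $F(I',D')=F(I,D')$ for each part $D$. Two observations will be used.

**(a)** *If a model $X\subseteq I'$ of $F(I',\Pi')$ fires at $I$, then $N\subseteq X$.*

Indeed, if $X\models F(I',D')$, the same holds for its superset $I'$. Thus $I'\models D'$, and rule (4) for $D$ is kept in the reduct. It gives $\mathit{aux}\in X\subseteq I'$. The rules (6) are then kept too, and they give $N\subseteq X$.

**(b)** *If $J\subseteq I$ satisfies $F(I,\Pi^-)$ but not $F(I,A)$, then $J^\circ\models F(I',\Pi')$.*

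Indeed, the reducts of rules in $\Pi^-$ hold by assumption. The other rules stemming from $\Pi$, and the rules (6), have the body atom $\mathit{aux}\notin J^\circ$. The reduct of (4) has a false body by Lemma 1. Rule (5) is kept only if $p\notin I$, in which case $p^F\in J^\circ$. The head of (7) always meets $J^\circ$.

*Shape of stable models.* Let $I'\in\mathit{SM}(\Pi')$ and $I:=I'\setminus N$. Then $I\models\Pi^-$, and $I^\circ\subseteq I'$ by (5). If $I\models A$, then $I^\circ$ fires at $I$ by Lemma 1. So does $I'$, and (a) gives $I'=I\cup N$. If $I\not\models A$, then (b) with $J=I$ and the minimality of $I'$ give $I'=I^\circ$. In both cases $I'=I^*$.

Stable models of $\Pi$ are disjoint from $N$, and $I^*\setminus N=I$. It therefore remains to show, for every $I$ disjoint from $N$, that $I\in\mathit{SM}(\Pi)$ if and only if $I^*\in\mathit{SM}(\Pi')$.

*Case $I\not\models A$.* The set $I^*=I^\circ$ does not contain $\mathit{aux}$, and by Lemma 1 it satisfies no $D'$. Hence

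$$F(I^*,\Pi')=F(I,\Pi)\cup\{p^F\leftarrow\top\mid p\in P\setminus I\}.$$

The added facts assert exactly the atoms of $I^*\setminus I$, which do not occur in $\Pi$. So $I^*$ is a minimal model of this program if and only if $I$ is a minimal model of $F(I,\Pi)$.

*Case $I\models A$.* Now $I^*=I\cup N$, so a rule of $\Pi$ has a true body in $I$ exactly when its rewritten version has a true body in $I^*$. Any interpretation containing $N$ satisfies $\mathit{aux}$ and meets the head of every rule of $\mathit{pos}(A,V)$. This gives a third observation, for $J\subseteq I$.

**(c)** *If $J\cup N\models F(I^*,\Pi')$, then $J\models F(I,\Pi)$. The converse holds if $J\models F(I,A)$.*

Taking $J=I$ shows that $I\models\Pi$ if and only if $I^*\models\Pi'$. Only minimality is left to compare.

($\Leftarrow$) Let $I^*$ be stable, and let $J\subseteq I$ satisfy $F(I,\Pi)$. If $J\models F(I,A)$, then $J\cup N$ satisfies $F(I^*,\Pi')$ by (c). Otherwise $J^\circ$ does, by (b). The model obtained is contained in $I^*$ and must equal it. Hence $J=I$.

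($\Rightarrow$) Let $I$ be stable, let $X\subseteq I^*$ satisfy $F(I^*,\Pi')$, and put $J:=X\setminus N$. Then $J\models F(I,\Pi^-)$. Also $J^\circ\subseteq X$, because (7) reduces to $p\vee p^F\leftarrow\top$. By Lemma 2, $J^\circ$ fires at $I$, and so does $X$. Now (a) gives $X=J\cup N$, and (c) gives $J\models F(I,\Pi)$. Hence $J=I$ and $X=I^*$. □

**Corollary 1.** *For every set $V$ of atoms, each stable model of $\mathit{rew}(\Pi,A,V)$ equals $I^*$ for some $I\in\mathit{SM}(\Pi)$.*

*Proof.* The preceding proof establishes this before its last paragraph, which is the only place where the assumption $\mathit{rec}(\Pi,A)\subseteq V$ is used. □
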